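# The worst-case length of solution paths for high-dimensional sparse precision matrix estimation under the D-trace loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-penalized D-trace estimator of a $p\times p$ precision matrix is usually computed along a path of regularization parameters. Fast solvers exploit both the sparsity of the estimates and the low rank $n$ of the sample covariance matrix. In this paper, we determine how far these properties simplify the exact path in the worst case. Let $K(p,n)$ be the largest number of distinct graphs that a correlation matrix of rank at most $n$ can force the path to visit. For $p\ge100$ and $19\le n\le p$, we prove that
$$(2p/n)^{np/600}\le K(p,n)\le 2(8ep/n)^{np/2}.$$
When $n$ and $p/n$ both tend to infinity, we obtain the sharp constant: $\log K(p,n)=(\frac12+o(1))\,np\log(p/n)$. In particular, twenty standardized observations can produce $p^{\Theta(p)}$ graphs, whereas column-by-column estimation needs only polynomially many when $n$ is fixed. Moreover, at a sufficiently small tolerance, adaptive sieving can be forced to retain $p^2/448$ variables on a grid of at most $13p/n$ parameters, although each problem on the grid has a solution with at most $np$ edges. The lower bounds follow from an embedding of a class of parametric linear programs into D-trace paths, with control of the rank.

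## 1 Introduction

The zeros of a Gaussian precision matrix describe the conditional independence graph of the variables. Since the appropriate level of sparsity is rarely known, one usually computes a family of estimates and then selects among their graphs. Given a sample covariance matrix $\Sigma=AA^T$ with $A\in\mathbb R^{p\times n}$, the penalized D-trace estimator (Zhang and Zou, 2014) solves
$$\min_{\Omega\in\mathbb S^p}\Big\{\tfrac12\|\Omega A\|_F^2-\operatorname{tr}(\Omega)+\lambda\|\Omega\|_{1,\mathrm{off}}\Big\}. \tag{1}$$
This is also the Gaussian regularized score matching estimator of Lin, Drton and Shojaie (2016), who showed that its solution path is piecewise linear and can be computed in full.

Li, Jiang and Sun (2021) designed the MARS algorithm to generate solution paths of (1) when $p\gg n$. Its efficiency comes from two reductions. First, it works with a dual variable of dimension $np$. Second, it uses adaptive sieving (Lin et al., 2020; see also Yuan et al., 2023), which restricts $\Omega$ to an index set that grows along the path. Its memory requirement is of order $np$ plus the size of this set. Li et al. prove finite termination of the sieve and fast convergence of the inner solver, and their experiments reach $p>20{,}000$. These results leave open how many graphs the path can contain, and how large the index set must become.

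Worst-case paths are understood for some other estimators. Gärtner, Jaggi and Maria (2012) constructed exponentially long paths for support vector machines. They built on polytopes with large two-dimensional shadows (Murty, 1980; Goldfarb, 1983; Amenta and Ziegler, 1999). The closest result to ours is that of Mairal and Yu (2012): a lasso path with $d$ variables has $(3^d+1)/2$ segments in the worst case. Their example uses $d$ observations and a freely chosen design with very unequal column norms. No such freedom is available in (1). All of its $p(p-1)/2$ penalized variables are governed by the same $np$ numbers, there is no response vector, and standardization fixes the scales. We know of no earlier superpolynomial lower bound for (1) at bounded rank.

Our main contributions are as follows. In the first two items, $p\ge100$ and $19\le n\le p$.

1. We show that the logarithm of the worst-case number of graphs has order $np\log(2p/n)$. It equals $(\frac12+o(1))np\log(p/n)$ when $n\to\infty$ and $p/n\to\infty$ (Theorem 8). In that regime the path attains, to first order in the exponent, the bound that holds for an arbitrary polytope of the same dimension and size. For column-by-column estimation the logarithm is only $O(n\log(2p/n))$.

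2. We show that any method that finds exact solutions within nested index sets can need order $p^2$ indices on a grid of $O(p/n)$ parameters (Theorem 9). The same holds for MARS when its tolerance is small enough.

3. We prove an embedding theorem for parametric linear programs whose slacks form an array with low-rank structure (Theorem 5). The resulting instances are correlation matrices, and all their solutions at the relevant parameters are positive definite.

The rest of the paper is arranged as follows. Section 2 collects preliminary results, and Section 3 gives the upper bound. Section 4 proves the embedding theorem, which we apply in Section 5 to construct long paths. Section 6 discusses adaptive sieving and the scope of the examples. Section 7 concludes.

**Notation.** We write $\mathbb S^p$ for the real symmetric $p\times p$ matrices, $I_p$ for the identity, and $E$ for an all-one matrix whose size is given by the context. The inner product of matrices is the trace inner product. We set $\operatorname{sym}(B)=(B+B^T)/2$ and $\|\Omega\|_{1,\mathrm{off}}=\sum_{i\ne l}|\Omega_{il}|$. The inequality $S\ge0$ is entrywise, while $\succ$ and $\succeq$ refer to the semidefinite order. The graph of $\Omega$ has the edges $\{i,l\}$ with $i\neq l$ and $\Omega_{il}\ne0$. A correlation matrix is a positive semidefinite matrix with unit diagonal. If its rank is at most $n$, it is the sample correlation matrix of some $n+1$ observations.

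## 2 Preliminaries

In this section, we recall the optimality conditions, define the length of a path, and prove a counting lemma.

Let $h(\Omega)=\operatorname{sym}(\Omega\Sigma)-I_p$. A matrix $\Omega\in\mathbb S^p$ solves (1) if and only if, for all $i\ne l$,
$$h(\Omega)_{ii}=0,\qquad |h(\Omega)_{il}|\le\lambda,\qquad h(\Omega)_{il}=-\lambda\operatorname{sign}(\Omega_{il})\ \text{ if }\Omega_{il}\ne0. \tag{2}$$
By strict convexity of the squared norm, all solutions for a given $\lambda$ have the same $\Omega A$, and hence the same $h(\Omega)$. Solutions need not be unique, and for small $\lambda$ they need not exist. We therefore count graphs under the most favorable choice of solutions.

**Definition 1.** Let $K(\Sigma)$ be the smallest size of a family of graphs such that, for every $\lambda>0$ for which (1) is solvable, some solution has its graph in the family. Let $K(p,n)$ be the maximum of $K(\Sigma)$ over all $p\times p$ correlation matrices of rank at most $n$.

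We will use two classical facts about a $d$-dimensional polytope with $v$ vertices, where $d\ge1$. First, pulling its vertices triangulates its boundary without new vertices, and the triangulation is isomorphic to the boundary complex of a simplicial $d$-polytope (Grünbaum, 2003, Section 5.2). Second, by the upper bound theorem (McMullen, 1970), the number of facets is at most
$$\binom{v-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{v-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}.$$

**Lemma 2.** *Let $g_1,\dots,g_f\in\mathbb R^d$, where $1\le d\le4f$. There is a family of at most $2(16ef/d)^{d/2}$ sign vectors, each with at most $d$ nonzero entries, with the following property. For every $x\in\mathbb R^f$ there is an $x'\in\mathbb R^f$ whose sign vector is in the family, such that $\sum x_i'g_i=\sum x_ig_i$ and $\|x'\|_1\le\|x\|_1$.*

**Proof.** Let $Q=\operatorname{conv}\{\pm g_i\}$. We may assume that $Q\ne\{0\}$. Give each vertex one label of the form $\pm g_i$, and triangulate the relative boundary of $Q$ by pulling. The number of simplices, including the empty one, is at most
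$$2^d\cdot2\sum_{i\le d/2}\binom{2f}{i}\le 2^{d+1}(4ef/d)^{d/2}=2(16ef/d)^{d/2}.$$
No simplex contains opposite vertices, so the labels of each simplex define a sign vector with at most $d$ nonzero entries.

Let $y=\sum x_ig_i$. If $y=0$, take $x'=0$. Otherwise, the least $\gamma>0$ with $y\in\gamma Q$ satisfies $\gamma\le\|x\|_1$, and $y/\gamma$ lies in the relative interior of one of the simplices. Its barycentric coordinates, multiplied by $\gamma$ and by the signs of the labels, give $x'$. ∎

## 3 An upper bound on the number of graphs

We now apply Lemma 2 in the space of the dual variable $\Omega A$.

**Proposition 3.** *Let $p\ge2$ and $1\le n\le p$, and let $\Sigma$ be positive semidefinite of rank at most $n$. Then $K(\Sigma)\le2(8ep/n)^{np/2}$. Whenever (1) is solvable, it has a solution with at most $np$ edges.*

**Proof.** Apply Lemma 2 with $d=np$ to the $p(p-1)/2$ vectors $(e_ie_l^T+e_le_i^T)A$, $i<l$. Replace the off-diagonal entries of a solution as in the lemma. This preserves $\Omega A$ and $\operatorname{tr}(\Omega)$ and does not increase the penalty, so the result is again a solution. ∎

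For comparison, suppose that the symmetry constraint in (1) is removed. The problem then splits, as in the column-by-column approach of Liu and Luo (2015), into the $p$ problems
$$\min_{\beta\in\mathbb R^p}\Big\{\tfrac12\|A^T\beta\|^2-\beta_i+\lambda\sum_{l\ne i}|\beta_l|\Big\}.$$
By Lemma 2, each needs at most $2(16ep/n)^{n/2}$ sign vectors. For a fixed sign vector, the optimality conditions define a convex set of pairs $(\beta,\lambda)$, so that sign vector occurs on an interval of parameters. Cutting the axis at the endpoints of all these intervals shows that
$$1+8p(16ep/n)^{n/2} \tag{3}$$
graphs suffice for the whole path. This is polynomial in $p$ for fixed $n$.

## 4 Embedding parametric linear programs into solution paths

In this section, we show that (1) can imitate a class of parametric linear programs. We first construct an instance in which the constraints of a complete bipartite graph are all tight, and then perturb it.

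The construction draws on rigidity theory, whose connection with score matching was developed by Gross and Sullivant (2018). In particular, the kernel in (7) below is the tensor-product space of stresses known for complete bipartite frameworks (Bolker and Roth, 1980).

### 4.1 A degenerate instance

Let the variables be indexed by the disjoint union $\mathcal I^+\cup\mathcal J^+\cup\{+,-\}$. We use $k$ for elements of $\mathcal I^+$ and $j$ for elements of $\mathcal J^+$. Let $F_0$ consist of the positions $(+,-)$ and $(+,k)$, and let $F_1$ consist of the positions $(k,j)$. Both sets also include the transposed positions. The *cross block* of a matrix is its $\mathcal I^+\times\mathcal J^+$ submatrix.

**Lemma 4.** *Let $(x_k)$ and $(x'_j)$ be two nonempty finite families, each consisting of distinct unit vectors with sum zero. There are $\theta>0$ and linearly independent $\bar a,\bar a',a_+,a_-\in\mathbb R^4$ such that*
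$$a_k=(\bar a,\theta x_k,0),\qquad a_j=(\bar a',0,\theta x_j'),\qquad (a_+,0,0),\qquad(a_-,0,0)$$
*are unit vectors whose Gram matrix $\Sigma_0$ has the following properties.*

*(i) There are $\lambda_0\in(0,1)$ and $\Omega_0\succ\frac12I_p$ such that $h(\Omega_0)$ is zero on the diagonal, equals $\lambda_0$ on $F_0\cup F_1$, and has absolute value less than $\lambda_0$ elsewhere. The off-diagonal entries of $\Omega_0$ are negative on $F_0$ and zero elsewhere. The entries $(\Omega_0)_{kk}$ and $(\Omega_0)_{+k}$ do not depend on $k$, and $(\Omega_0)_{jj}=1$.*

*(ii) There are $\nu\in\mathbb R$ and a symmetric $\Xi^*$, supported on the diagonal and $F_0\cup F_1$ and with cross block $-E$, such that $\operatorname{sym}(\Xi^*\Sigma_0)$ is zero on the diagonal and equals $\nu$ on $F_0\cup F_1$.*

**Proof.** We identify vectors of $\mathbb R^4$ with their extensions by zeros. For small $\phi,\eta>0$, put $\theta=\phi^2$, $\rho=(1-\phi^4)^{1/2}$, and
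$$\bar a=\rho(1,0,0,0),\qquad \bar a'=\rho(\cos\phi,\sin\phi,0,0),$$
$$a_+=\tfrac12(1,-1,1,1),\qquad f=\tfrac1{\sqrt6}(1,-1,-2,0),\qquad a_-=a_+\cos\eta-f\sin\eta.$$
The vectors $a_+$ and $f$ are orthonormal, and the assertions about norms and independence follow. Let $\mu=|\mathcal I^+|$ and
$$\alpha=\langle a_k,a_+\rangle=\tfrac\rho2,\qquad\beta=\langle a_j,a_+\rangle=\tfrac\rho2(\cos\phi-\sin\phi),\qquad\gamma=\langle a_k,a_j\rangle=\rho^2\cos\phi.$$

Let $\Omega(\xi,\zeta,w)$ be the symmetric matrix with entries $-\xi$ at $(+,k)$, $-\zeta/\sin\eta$ at $(+,-)$, and $-w$ at $(k,j)$. Its other off-diagonal entries are zero, and its diagonal is determined by $h_{ii}=0$. If $A_0$ has rows $a_i$, the rows $y_i$ of $\Omega A_0$ satisfy
$$y_i=a_i+\sum_{l\ne i}\Omega_{il}\big(a_l-\langle a_l,a_i\rangle a_i\big),\qquad 2h_{il}=\langle y_i,a_l\rangle+\langle y_l,a_i\rangle\quad(i\ne l).$$
Since both families have sum zero,
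$$\begin{aligned}
y_k&=(1+\alpha\xi)a_k-\xi a_+-w|\mathcal J^+|(\bar a'-\gamma a_k),& y_j&=a_j-w\mu(\bar a-\gamma a_j),\\
y_+&=a_+-\mu\xi(\bar a-\alpha a_+)+\zeta f,& y_-&=a_--\zeta(a_+\sin\eta+f\cos\eta).
\end{aligned}$$
Thus $h_{kj}$, $h_{+k}$ and $h_{+-}$ are affine in $(\xi,\zeta,w)$ and independent of $k$ and $j$. For $w=0$, requiring all three to equal $\lambda$ gives
$$\begin{aligned}
2\gamma+(\alpha\gamma-\beta)\xi&=2\lambda,\\
2\alpha-\big(1-\alpha^2+\mu(\rho^2-\alpha^2)\big)\xi+\rho\zeta/\sqrt6&=2\lambda,\\
2\cos\eta-\big(2\zeta-\mu\rho\xi/\sqrt6\big)\sin\eta&=2\lambda.
\end{aligned}\tag{4}$$

This system and the formulas for the $y_i$ extend continuously to $\eta=0$. At $\eta=0$ the system is nonsingular in $(\xi,\zeta,\lambda)$, because $\alpha\gamma-\beta=\phi/2+O(\phi^3)$. Its solution there satisfies
$$\lambda=1,\qquad\xi=2\phi+O(\phi^3),\qquad\zeta=\sqrt6+O(\phi),$$
where the constants may depend on $\mu$. The remaining entries of $h$ at $\eta=0$ are
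$$h_{+j}=h_{+k}+\tfrac12\langle y_++a_+,\bar a'-\bar a\rangle+\tfrac12(1-\alpha^2)\xi=1-\tfrac\phi4+O(\phi^2),$$
$$h_{-k}=O(\phi),\qquad h_{-j}=O(\phi),$$
$$h_{kk'}=1-\tfrac12(1+\alpha\xi)\theta^2\|x_k-x_{k'}\|^2,\qquad h_{jj'}=1-\tfrac12\theta^2\|x'_j-x'_{j'}\|^2,$$
for $k\ne k'$ and $j\ne j'$. Fix $\phi$ so small that all these entries lie in $(-1,1)$, that $0<\xi\sqrt\mu<1/4$, and that $2\zeta>\mu\rho\xi/\sqrt6$.

For small $\eta>0$, system (4) remains nonsingular. Let $(\xi,\zeta,\lambda_0)$ be its solution and put $\Omega_0=\Omega(\xi,\zeta,0)$. The third equation gives $\lambda_0<1$. By continuity, the remaining entries of $h$ have absolute value less than $\lambda_0$. The diagonal entries of $\Omega_0$ at $k$, $j$, $+$ and $-$ are respectively
$$1+\alpha\xi,\qquad1,\qquad1+\mu\alpha\xi+\zeta\cot\eta,\qquad1+\zeta\cot\eta.$$
Hence $\Omega_0\succeq\big(1-\xi\sqrt\mu-\zeta\tan(\eta/2)\big)I_p\succ\frac12I_p$ for small $\eta$. This proves (i).

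Taking $w=1$ changes only the constant terms of (4). Let $(\xi_1,\zeta_1,\lambda_1)$ solve the changed system. Then $\Xi^*=\Omega(\xi_1,\zeta_1,1)-\Omega_0$ and $\nu=\lambda_1-\lambda_0$ satisfy (ii). ∎

### 4.2 The embedding theorem

Let $\mathcal I$ and $\mathcal J$ be disjoint finite sets. Let $H,W\in\mathbb R^{\mathcal I\times\mathcal J}$, $U\in\mathbb R^{\mathcal I\times r}$, $Z\in\mathbb R^{\mathcal J\times q}$ and $P\subseteq\mathcal I\times\mathcal J$. Define
$$\mathcal T=\{VZ^T+UV'^T: V\in\mathbb R^{\mathcal I\times q},\ V'\in\mathbb R^{\mathcal J\times r}\}.$$
Its orthogonal complement is spanned by the matrices $gg'^T$ with $U^Tg=0$ and $Z^Tg'=0$. Consider the parametric linear program
$$(\mathbf{LP}_t)\qquad\min\{\langle W+tE,S\rangle: S\in H+\mathcal T,\ S\ge0,\ S_P=0\}.$$

**Theorem 5.** *Suppose that $(\mathbf{LP}_t)$ has a unique solution $S^t$ for each $t$ in a finite set, and let $p\ge|\mathcal I|+|\mathcal J|+8$. There are numbers $\lambda_t\in(0,1)$ and a $p\times p$ correlation matrix of rank at most $r+q+\operatorname{rank}(H)+8$, whose index set contains $\mathcal I\cup\mathcal J$, such that the following holds for each of these $t$.*

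*Problem (1) is solvable at $\lambda_t$. Every solution $\Omega$ satisfies $\Omega\succ\frac12I_p$ and has nonpositive off-diagonal entries. Moreover, for $G=\{(k,j)\in\mathcal I\times\mathcal J:\Omega_{kj}\ne0\}$:*

*(a) $S^t$ vanishes on $G$;*

*(b) $\langle W+tE,D\rangle=0$ for every $D\in\mathcal T$ that vanishes on $G\cup P$.*

**Proof.** *Step 1: enlarging the array.* Add at least three indices to each of $\mathcal I$ and $\mathcal J$, obtaining sets with $|\mathcal I^+|+|\mathcal J^+|=p-2$. Extend $H,W,U,Z$ and $S^t$ by zeros. Let $u_k$ be the rows of $U$, with mean $\bar u$, and put
$$x_k=\big(\rho_k\cos\vartheta_k,\ \rho_k\sin\vartheta_k,\ \delta(u_k-\bar u)\big),\qquad\rho_k=\big(1-\delta^2\|u_k-\bar u\|^2\big)^{1/2}.$$
At $\delta=0$, choose the angles of a regular polygon. The planar parts then sum to zero, and the derivative of their sum with respect to two consecutive angles is invertible. By the implicit function theorem, for some small $\delta>0$ we can choose the angles so that $\sum x_k=0$, the planar parts are distinct, and no three of them are collinear.

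Let $\mathcal U\subseteq\mathbb R^{\mathcal I^+}$ be the space of affine functions of $x_k$. It is spanned by the all-one vector, the two planar coordinates and the columns of $U$. Construct $x'_j$ and $\mathcal Z$ from $Z$ in the same way, and let
$$\mathcal T^+=\{T: g^TTg'=0\text{ for all }g\perp\mathcal U,\ g'\perp\mathcal Z\}.$$
A matrix vanishing on the new rows and columns belongs to $\mathcal T^+$ if and only if its $\mathcal I\times\mathcal J$ block belongs to $\mathcal T$. Sufficiency is immediate. For necessity, any $g\in\mathbb R^{\mathcal I}$ with $U^Tg=0$ can be extended to a vector orthogonal to $\mathcal U$ by choosing three new coordinates, and the same is true for $g'$.

Let $P^+$ consist of $P$ and all new positions. By linear programming duality, there is a multiplier $\Lambda_t$ supported on $P^+$ such that
$$\langle W+tE+\Lambda_t,S\rangle\ge\langle W+tE,S^t\rangle\qquad\text{for all nonnegative }S\in H+\mathcal T^+.$$
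Obtain $W^+$ by adding to $W$, at each position of $P^+$, a constant larger than all entries of all the $\Lambda_t$. With $W_t=W^++tE$, the matrix $S^t$ is then the unique solution of
$$\min\{\langle W_t,S\rangle:S\in H+\mathcal T^+,\ S\ge0\}. \tag{5}$$

*Step 2: the linearized operator.* Apply Lemma 4, and write $\Sigma_0=A_0A_0^T$. The matrix $A_0$ has $r+q+8$ columns. Independence of $\bar a,\bar a',a_+,a_-$ gives
$$\ker\Sigma_0=\{(g,g',0,0):g\perp\mathcal U,\ g'\perp\mathcal Z\}. \tag{6}$$
Call the diagonal positions and those of $F_0$ *free*. Let $\mathcal V_0$ be the space of symmetric matrices supported on the free positions, and let $\mathcal V$ be the space of those supported on the free positions and $F_1$. For $\Xi\in\mathcal V$, let $X(\Xi)$ be the negative of its cross block. Then
$$\Xi A_0=0\iff \Xi\text{ vanishes on the free positions and }X(\Xi)\perp\mathcal T^+. \tag{7}$$
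Indeed, row $k$ of $\Xi A_0$ is $\Xi_{kk}a_k+\Xi_{k+}a_+-\sum_jX_{kj}a_j$. It vanishes exactly when $\Xi_{kk}=\Xi_{k+}=0$ and row $k$ of $X$ is orthogonal to $\mathcal Z$. In the same way, row $j$ vanishes exactly when $\Xi_{jj}=0$ and column $j$ of $X$ is orthogonal to $\mathcal U$. Rows $+$ and $-$ account for the remaining free entries.

In particular, $\|\Xi A_0\|_F^2$ is positive definite on $\mathcal V_0$. Hence, for each array $X$, there is a unique $\Xi[X]\in\mathcal V$ with cross block $-X$ such that $\operatorname{sym}(\Xi[X]\Sigma_0)$ vanishes on the free positions. Denote the cross block of $\operatorname{sym}(\Xi[X]\Sigma_0)$ by $-MX$. We have
$$\langle X',MX\rangle=\tfrac12\big\langle\Xi[X']A_0,\ \Xi[X]A_0\big\rangle.$$
Thus $M$ is self-adjoint and positive semidefinite, and by (7) its range is $\mathcal T^+$.

*Step 3: a complementarity problem.* This step is a quadratic perturbation of a linear program, in the manner of Mangasarian and Meyer (1979). For $\kappa>0$, consider any solution of
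$$X\ge0,\qquad S=H+M(X-\kappa W_t)\ge0,\qquad\langle X,S\rangle=0. \tag{8}$$
Let $Q$ be the orthogonal projection of $X-\kappa W_t$ onto $\mathcal T^+$, and write $S^t=H+MQ^t$. Since $\langle X,S-S^t\rangle\le0$ and $S-S^t\in\mathcal T^+$,
$$\kappa\langle W_t,S-S^t\rangle+\langle Q,M(Q-Q^t)\rangle\le0.$$
The first term is nonnegative by (5). Hence $\langle Q,MQ\rangle\le\langle Q^t,MQ^t\rangle$, so $Q$ and $S$ are bounded independently of $\kappa$. It follows that $\langle W_t,S-S^t\rangle=O(1/\kappa)$. By uniqueness in (5), $S\to S^t$ as $\kappa\to\infty$, uniformly over the solutions of (8).

For each $t$ and each set $G\subseteq\mathcal I\times\mathcal J$ that violates (b), fix a violating matrix $D_{t,G}$ and extend it by zeros. It lies in $\mathcal T^+$ and vanishes on $P^+$, so
$$\langle X,D_{t,G}\rangle=\kappa\langle W+tE,D_{t,G}\rangle+\langle Q,D_{t,G}\rangle.$$
There are finitely many pairs $(t,G)$. We can therefore fix $\kappa$ so that, for every $t$, every solution of (8) satisfies
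$$S_{kj}>0\ \text{ whenever }S^t_{kj}>0,\qquad\langle X,D_{t,G}\rangle\ne0\ \text{ for every violating }G. \tag{9}$$

*Step 4: the perturbed correlation matrix.* Put $\omega=(1+(\Omega_0)_{kk})/2$. Choose $B$ with $p$ rows and $\operatorname{rank}(H)$ columns such that $BB^T$ has cross block $-H/\omega$. Let
$$\Delta_1=BB^T-\operatorname{sym}\big(\operatorname{Diag}(BB^T)\Sigma_0\big),$$
where $\operatorname{Diag}$ sets the off-diagonal entries to zero. By Step 2, there is $\Xi_1\in\mathcal V_0$ such that $\Gamma_1=\operatorname{sym}(\Omega_0\Delta_1+\Xi_1\Sigma_0)$ vanishes on the free positions.

Extend $g\perp\mathcal U$ and $g'\perp\mathcal Z$ by zeros to $\mathbb R^p$. Both lie in $\ker\Sigma_0$, and Lemma 4 gives $\Omega_0g=(\Omega_0)_{kk}\,g$ and $\Omega_0g'=g'$. Therefore
$$g^T\Gamma_1g'=\omega\,g^TBB^Tg'=-g^THg'.$$
So the cross block of $\Gamma_1$ is $-H+T_1$ for some $T_1\in\mathcal T^+$.

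Let $\Delta_2$ be the symmetric matrix supported on $F_1$ with cross block $(\kappa MW^+-T_1)/\omega$. This block lies in $\mathcal T^+$. By (6), $\Delta_2$ vanishes as a bilinear form on $\ker\Sigma_0$, and hence $\Delta_2=CA_0^T+A_0C^T$ for some $C$. From the support of $\Omega_0$, we see that $\operatorname{sym}(\Omega_0\Delta_2)$ vanishes on the free positions and has cross block $\kappa MW^+-T_1$.

Normalize the rows of $[A_0+\varepsilon C,\ \sqrt\varepsilon B]$, and let $\Sigma_\varepsilon$ be their Gram matrix. It is a correlation matrix that satisfies the stated rank bound, and
$$\Sigma_\varepsilon=\Sigma_0+\varepsilon(\Delta_1+\Delta_2)+O(\varepsilon^2). \tag{10}$$
The matrix $\Gamma=\Gamma_1+\operatorname{sym}(\Omega_0\Delta_2)$ vanishes on the free positions and has cross block $-H+\kappa MW^+$.

*Step 5: passing to the limit.* Consider (1) with $\Sigma_\varepsilon$ and $\lambda_t=\lambda_0+\varepsilon\kappa t\nu$. Replace each $|\Omega_{il}|$ by $-\Omega_{il}$, and restrict the problem to
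$$\Omega=\Omega_0+\varepsilon(\Xi_1+\Xi),\qquad\Xi\in\mathcal V,\quad X(\Xi)\ge0.$$
By Lemma 4(i), after subtracting a constant and dividing by $\varepsilon^2$, the objective becomes
$$\tfrac12\langle\Xi,\Xi\Sigma_\varepsilon\rangle+\big\langle\Gamma-\kappa t\nu(E-I_p)+O(\varepsilon),\ \Xi\big\rangle, \tag{11}$$
where the $O(\varepsilon)$ term does not depend on $\Xi$. Since $E\in\mathcal T^+$, relation (7) shows that $\Xi A_0\ne0$ for every nonzero feasible $\Xi$. Thus (11) is coercive on the feasible cone, uniformly for small $\varepsilon$. Its minimizers exist and are uniformly bounded.

Let $\Xi$ be a limit point of these minimizers as $\varepsilon\to0$, and put $X=X(\Xi)$. By Lemma 4(ii), the limiting gradient on the free positions and $F_1$ equals
$$\Gamma+\operatorname{sym}\big((\Xi-\kappa t\Xi^*)\Sigma_0\big).$$
It vanishes on the free positions, so $\Xi-\kappa t\Xi^*=\Xi[X-\kappa tE]$. The negative of its cross block is then $S=H+M(X-\kappa W_t)$, which is the limit of the arrays $(\lambda_t-h(\Omega)_{kj})/\varepsilon$. The remaining optimality conditions say that $(X,S)$ solves (8). The conditions in (9) are open. Consequently, for all small $\varepsilon$, every minimizer of (11) satisfies
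$$h(\Omega)_{kj}<\lambda_t\ \text{ whenever }S^t_{kj}>0,\qquad\langle X(\Xi),D_{t,G}\rangle\ne0\ \text{ for every violating }G. \tag{12}$$

For these minimizers, $\Omega=\Omega_0+O(\varepsilon)$. So, for small $\varepsilon$, we have $\Omega\succ\frac12I_p$, the entries of $\Omega$ on $F_0$ are negative, $h(\Omega)$ is positive on $F_0\cup F_1$, and $|h(\Omega)|<\lambda_t$ at the other positions. Together with the optimality conditions of (11), this gives (2). Hence $\Omega$ solves (1).

Any other solution of (1) has the same $h$. By (2), it lies in $\mathcal V$, has nonpositive off-diagonal entries, and satisfies the optimality conditions of (11). Thus all the preceding conclusions hold for every solution of (1).

Finally, the first part of (12) and (2) give (a). If the set $G$ of a solution violated (b), then $D_{t,G}$ would vanish on the support of $X(\Xi)$, contradicting the second part of (12). ∎

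## 5 Long solution paths

In this section, we construct a linear program with many parametric solutions and write it in the form $(\mathbf{LP}_t)$. The main point is that every row of the array reuses the same constraint vectors. This fits almost $np/2$ stages into an instance of rank $n$.

### 5.1 A polytope with a large shadow

Polytopes with shadows of maximal order were constructed by Amenta and Ziegler (1999). We need a version made of identical stages. The one below uses the iterated sawtooth of Telgarsky (2016) and its relation to the parabola (Yarotsky, 2017).

For an integer $N\ge3$, let $T_N\subset\mathbb R^3$ be the convex hull of the points
$$\tau_a=\Big(\frac aN,\ \frac aN\Big(1-\frac aN\Big),\ a\bmod2\Big),\qquad a=0,\dots,N.$$
The first four points are affinely independent, so $T_N$ is three-dimensional and has at most $2N-2$ facets. On the polygonal line $\tau_0\tau_1\cdots\tau_N$, a point $(s,c,s')$ is determined by $s$, and $s'=\psi(s):=\operatorname{dist}(Ns,2\mathbb Z)$. The $L$-th iterate of $\psi$ is $\operatorname{dist}(N^Ls,2\mathbb Z)$. For $L\ge1$, define
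$$\mathcal Q=\{\chi=(s_0,c_1,s_1,\dots,c_L,s_L):(s_{i-1},c_i,s_i)\in T_N\text{ for }1\le i\le L\},$$
and let $\Phi(\chi)=\sum_{i=1}^LN^{-2(i-1)}c_i$.

**Lemma 6.** *For each $\sigma\in\{0,N^{-L},2N^{-L},\dots,1\}$, the function $(1-2\sigma)s_0-\Phi(\chi)$ has a unique minimizer $\chi^\sigma$ on $\mathcal Q$. It is the point with $s_0=\sigma$ whose triples all lie on the polygonal line.*

**Proof.** Write a point $(s,c,s')\in T_N$ as the expectation of $\tau_a$ for a random index $a$. Then
$$s(1-s)-c=N^{-2}\operatorname{Var}(a)\ge N^{-2}\operatorname{Var}(a\bmod2)=N^{-2}s'(1-s').$$
The inequality follows from $\operatorname{Var}(a)=\frac12\mathbb E(a-a')^2$, where $a'$ is an independent copy of $a$. Equality holds exactly when $a$ is supported within two consecutive integers. Summing along the chain gives
$$s_0(1-s_0)\ge\Phi(\chi)+N^{-2L}s_L(1-s_L)\ge\Phi(\chi).$$
The objective is therefore at least $(s_0-\sigma)^2-\sigma^2$. It can equal $-\sigma^2$ only at the stated point. At that point $s_L=\operatorname{dist}(N^L\sigma,2\mathbb Z)\in\{0,1\}$, so equality does hold. ∎

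### 5.2 Writing the polytope as an array

**Proposition 7.** *Let $N\ge3$, $\ell\ge1$, $r\ge2$ and $m>1$ be integers, with $r$ even and $m\equiv1\pmod r$. Let $L=\ell m$. There is a program $(\mathbf{LP}_t)$ with this $r$ and with*
$$q=2\ell+1,\qquad\operatorname{rank}(H)\le6,\qquad|\mathcal I|+|\mathcal J|\le m+2m/r+4\ell N+r-2,$$
*and an injective linear map $D:\mathbb R^{2L+1}\to\mathcal T$, with the following properties.*

*(i) Every $D(\chi)$ vanishes on $P$, and the feasible set is $H+D(\mathcal Q)$.*

*(ii) $\langle W+tE,D(\chi)\rangle=ts_0-\Phi(\chi)$.*

*(iii) Each entry of $H+D(\chi)$ outside $P$ is either positive throughout $\mathcal Q$, or is the slack of one facet inequality of $T_N$ at one triple $(s_{i-1},c_i,s_i)$.*

**Proof.** Cut $\chi$ into the $m$ segments $(s_{(k-1)\ell},\dots,s_{k\ell})\in\mathbb R^q$, which overlap at their endpoints. For odd $k$, let $v_k$ be the $k$-th segment. For even $k$, let $v_k$ be the negative of that segment written in reverse order. Let $z^{(0)}$ and $z^{(1)}$ be the first and last coordinate vectors of $\mathbb R^q$. The map $\chi\mapsto(v_k)$ is a linear bijection onto the solutions of
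$$\langle v_e+v_{e+1},z^{(e\bmod2)}\rangle=0,\qquad e=1,\dots,m-1. \tag{13}$$
Since $m$ is odd, these equations give $\sum_k\langle v_k,z^{(0)}\rangle=s_0$.

We have $\chi\in\mathcal Q$ if and only if each $v_k$ satisfies a list of at most $\ell(2N-2)$ facet inequalities $\gamma_j+\langle v_k,z_j\rangle\ge0$. There are only two lists, one for each parity of $k$. Each defines a bounded set, so its vectors $z_j$ span $\mathbb R^q$.

The set $\mathcal J$ consists of the following columns. Their vectors $z_j$ form the rows of $Z$.

- There is one *facet column*, with data $(\gamma_j,z_j)$, for each inequality of each list.
- There is one *link column* $(\pi,b)$ for each $\pi\in\{0,1\}$ and $1\le b\le(m-1)/r$. It has $\gamma_j=0$ and $z_j=z^{(\pi)}$.
- There is one *balancing column*. It has $\gamma_j=0$, and its vector is chosen so that $\sum_{j\in\mathcal J}z_j=z^{(0)}$.

Index the coordinates of $\mathbb R^r$ by residues modulo $r$. For $1\le e\le m-1$, let $d_e$ be the coordinate vector with index $e\bmod r$, and put $d_0=d_m=0$. The set $\mathcal I$ consists of the following rows. Their vectors $u$ form the rows of $U$.

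- The *main rows* $k=1,\dots,m$ have $u_k=d_k-d_{k-1}$.
- For each residue $i$, there is a *reference row* whose vector is the $i$-th coordinate vector.
- There is one *balancing row*, with vector $(-1,\dots,-1)$.

Thus $\sum_{k\in\mathcal I}u_k=0$, and the bound on $|\mathcal I|+|\mathcal J|$ holds.

For a main row $k$, let $b_\pi(k)=\lceil e/r\rceil$, where $e$ is the element of $\{k-1,k\}$ with parity $\pi$. Define a nonnegative integer array $\Pi$ as follows.

| | facet column $j$ | link column $(\pi,b)$ | balancing column |
|---|---|---|---|
| main row $k$ | $0$ if $j$ is in the list of $k$, otherwise $1$ | $(b_\pi(k)-b)^2$ | $1$ |
| reference row $i$ | $0$ | $1$ if $i\equiv\pi\pmod 2$, otherwise $0$ | $0$ |
| balancing row | $0$ | $1$ | $0$ |

For a constant $\Lambda$ chosen below, let $H_{kj}=\gamma_j+\Lambda\Pi_{kj}$ on the main rows and $H_{kj}=\Lambda\Pi_{kj}$ on the other rows. Let $P$ be the set of zeros of $\Pi$, excluding those that lie in both a main row and a facet column. Then $H_P=0$.

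Expanding the square shows that the columns of $H$ lie in the span of six vectors. Two are the indicators of the odd and even main rows. Two are $b_0$ and $b_1$, extended by zeros. The last two equal $b_\pi^2$ on the main rows and agree with the link columns of $\Pi$ of parity $\pi$ on the other rows. Hence $\operatorname{rank}(H)\le6$.

We next determine the elements of $\mathcal T$ that vanish on $P$. Such an element has entries $\langle v_k,z_j\rangle+\langle u_k,w_j\rangle$, where $v_k$ and $w_j$ now denote the rows of $V$ and $V'$. Let $V_0$ be the restriction of $V$ to the reference rows. Replacing $(V,V')$ by $(V-UV_0,\ V'+ZV_0^T)$ leaves the element unchanged, so we may assume that $V_0=0$.

The conditions in the reference rows now say that $w_j=0$ outside the link columns, and that in a link column $(\pi,b)$ the vector $w_j$ is supported on the residues of parity $\pi$. The conditions in the balancing row then say that its row of $V$ is zero. The remaining conditions lie in the link columns. In column $j=(\pi,b)$ they are
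$$\langle v_e,z^{(\pi)}\rangle+\langle d_e,w_j\rangle=0,\qquad\langle v_{e+1},z^{(\pi)}\rangle-\langle d_e,w_j\rangle=0,$$
for all $e$ of parity $\pi$ with $(b-1)r<e\le br$. These $e$ run once through the residues of parity $\pi$. Therefore the conditions are solvable exactly when (13) holds, and then they determine every $w_j$.

The elements of $\mathcal T$ that vanish on $P$ are thus parametrized by a linear map $D(\chi)$. It is injective, because the facet columns determine the $v_k$. The entries of $H+D(\chi)$ with $\Pi_{kj}=0$ that lie outside $P$ are exactly the slacks defining $\mathcal Q$. Since $\mathcal Q$ is bounded, a large $\Lambda$ makes every entry with $\Pi_{kj}>0$ positive on $\mathcal Q$. This proves (i) and (iii).

Finally,
$$\langle E,D(\chi)\rangle=\Big\langle\sum_kv_k,\sum_jz_j\Big\rangle+\Big\langle\sum_ku_k,\sum_jw_j\Big\rangle=s_0.$$
By injectivity, there is a $W$ with $\langle W,D(\chi)\rangle=-\Phi(\chi)$ for all $\chi$. This proves (ii). ∎

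### 5.3 The worst-case number of graphs

We are now ready to prove the main result.

**Theorem 8.** *For $p\ge100$ and $19\le n\le p$,*
$$(2p/n)^{np/600}\le K(p,n)\le2(8ep/n)^{np/2}.$$
*If $n\to\infty$ and $p/n\to\infty$, then*
$$\log K(p,n)=\big(\tfrac12+o(1)\big)\,np\log(p/n).$$

**Proof.** Both upper bounds follow from Proposition 3. For the lower bounds, take parameters as in Proposition 7 with
$$2\ell+r+15\le n,\qquad m+2m/r+4\ell N+r+6\le p. \tag{14}$$
By Lemma 6, for each of the $N^{\ell m}+1$ values $t=1-2\sigma$, the program has the unique solution $S^t=H+D(\chi^\sigma)$. These solutions are distinct. Theorem 5 gives a $p\times p$ correlation matrix of rank at most $n$, together with parameters $\lambda_t$.

Suppose that solutions of (1) at $\lambda_t$ and $\lambda_{t'}$ have the same graph, and hence the same set $G$. By (a), the matrix $S^{t'}-S^t\in\mathcal T$ vanishes on $G\cup P$. By (b), $S^{t'}$ is then optimal for $(\mathbf{LP}_t)$, which forces $t=t'$. Therefore
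$$K(p,n)>N^{\ell m}. \tag{15}$$

For the first assertion, take $r=2$, $\ell=\lceil n/100\rceil$ and $N=\lfloor p/(8\ell)\rfloor$. Let $m$ be the largest odd integer not exceeding $p/4-4$. Then (14) holds. Since $\ell\le p/50$, we have $N\ge6$, and hence $N\ge\frac67\cdot\frac{p}{8\ell}$. Using also $\ell\le n/19$, we obtain
$$\ell N\ge 3p/28,\qquad 2p/n\le N\le13p/n,\qquad m\ge p/6. \tag{16}$$
In particular $\ell m\ge np/600$, and (15) gives the claim.

For the second assertion, take
$$r=2\lfloor\sqrt n\rfloor,\qquad\ell=\Big\lfloor\frac{n-r-15}2\Big\rfloor,\qquad N=\Big\lfloor\frac{p/n}{\log(p/n)}\Big\rfloor,$$
and let $m\equiv1\pmod r$ be as large as (14) allows. Since $r\to\infty$ and $4\ell N+r=o(p)$, we have $m=(1-o(1))p$. Moreover, $\ell=(\frac12-o(1))n$ and $\log N=(1-o(1))\log(p/n)$. Substituting in (15) completes the proof. ∎

For $n=19$, the theorem gives $K(p,n)=p^{\Theta(p)}$, while the bound (3) is polynomial in $p$. The superpolynomial growth at fixed rank is therefore due to the symmetry constraint.

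## 6 Some further discussions

In this section, we derive a lower bound for adaptive sieving and then comment on the scope of the construction.

**Theorem 9.** *Let $p\ge100$ and $19\le n\le p$. There are a $p\times p$ correlation matrix of rank at most $n$ and a grid of at most $13p/n$ parameters with the following properties.*

*(i) At each grid point, (1) has a solution with at most $np$ edges.*

*(ii) Any set of pairs that contains the graph of some solution at every grid point has at least $p^2/448$ elements.*

*(iii) For every sufficiently small tolerance, depending on the instance, Algorithm 1 of Li et al. (2021) run on this grid ends with an index set containing at least $p^2/448$ off-diagonal pairs.*

**Proof.** Use the instance from the first assertion of Theorem 8. For $a=0,\dots,N-1$, put $s_L=0$. Working backward, let $s_{i-1}$ be the point of $[a/N,(a+1)/N]$ with $\psi(s_{i-1})=s_i$. Then $\sigma_a:=s_0$ is a multiple of $N^{-L}$, and every triple of $\chi^{\sigma_a}$ lies on the segment $[\tau_a,\tau_{a+1}]$. Let the grid consist of the $\lambda_t$ with $t=1-2\sigma_a$. Its size is bounded by (16), and (i) follows from Proposition 3.

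Fix $a$, a solution at the corresponding parameter, and a stage $i\in\{1,\dots,L\}$. Let $D_i$ be the image under $D$ of the coordinate vector of $c_i$. It vanishes on $P$, and
$$\langle W+tE,D_i\rangle=-N^{-2(i-1)}\ne0.$$
By Theorem 5(b), the set $G$ of the solution contains a position where $D_i\ne0$. By Theorem 5(a), $S^t$ vanishes at that position. Proposition 7(iii) shows that the position represents a facet inequality of stage $i$ that involves $c_i$ and is tight at $\chi^{\sigma_a}$. This facet contains $\tau_a$ or $\tau_{a+1}$.

A plane whose equation involves the middle coordinate contains at most two of the points $\tau_{a'}$ of each parity, because the points of one parity lie on a parabola. Hence one such facet serves at most eight values of $a$. Each stage therefore contributes at least $N/8$ different edges, and different stages contribute different edges. By (16), the total is at least $\ell mN/8\ge p^2/448$. This proves (ii).

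The index sets of the algorithm are nested. Each output is supported on the current index set, and its proximal residual $R_\lambda(\Omega)$ has norm at most the tolerance. The map $R_\lambda$ is piecewise affine and vanishes exactly at the solutions of (1). If an index set supports no solution, the image under $R_\lambda$ of the matrices supported on it is a finite union of polyhedra that misses the origin. The residual is then bounded away from zero on these matrices. There are finitely many index sets and grid points. So, for a small enough tolerance, the final index set supports an exact solution at every grid point, and (iii) follows from (ii). ∎

Both orders in Theorem 9 are optimal. There are fewer than $p^2$ pairs in total, and by Proposition 3 a grid of $o(p/n)$ points can always be covered by $o(p^2)$ pairs. Thus, when $n=o(p)$, no rule for adding indices gives a worst-case bound of $O(np)$ on the index set for exact solutions. A method with such a bound must also discard indices.

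**Remark 10 (Positive definiteness and linear pieces).** All solutions at the parameters $\lambda_t$ satisfy $\Omega\succ\frac12I_p$. The lower bounds in Theorems 8 and 9(ii) therefore persist under the constraint $\Omega\succeq\epsilon I_p$ of Zhang and Zou (2014), for any $\epsilon\le\frac12$.

These solutions also have nonpositive off-diagonal entries. If four of the $\lambda_t$ lay on one linear piece of a solution path, the middle two solutions would have the same graph. Hence every piecewise linear solution path of our instance has more than $N^{\ell m}/3$ pieces.

**Remark 11 (Stability).** Step 5 of the proof of Theorem 5 uses the perturbed correlation matrix only through (10). For small $\varepsilon$, its conclusions hold for every correlation matrix within distance $\varepsilon^2$ of $\Sigma_\varepsilon$. The long paths therefore occur on a relatively open set of inputs and do not rely on exact ties.

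## 7 Conclusions

In this paper, we have determined the order of the logarithm of the worst-case number of graphs on a D-trace path for $p\ge100$ and all ranks $19\le n\le p$. We have also found its leading constant when $n$ and $p/n$ both diverge. The dimension $np$ of the dual variable in MARS turns out to govern the exponent, even for standardized data. In addition, nested index sets can be forced to have quadratic size on a short grid.

These are worst-case statements about exact or sufficiently accurate solutions. Our examples contain nearly collinear variables and very closely spaced parameters, so they do not conflict with the performance reported by Li et al. (2021) at fixed tolerances. We have not determined the behavior for ranks below $19$, or the leading constant when $n$ or $p/n$ stays bounded. It would also be of interest to know whether the expected path length is polynomial for randomly perturbed data.
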